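# Leverage correction of the multiplier bootstrap for quantile regression: second-order theory under random design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan & Zhou (2021) implement their Rademacher multiplier bootstrap on responses that are first pulled towards the fitted hyperplane, in proportion to leverage. Their theory does not cover this step. We determine its effect under sub-Gaussian design, in fixed and growing dimension $d$. Without the correction, the bootstrap overstates the mean squared error by an explicit relative amount of order $\sqrt{d/n}$. The correction cancels this term exactly, for every quantile level, smooth error density and admissible design. As a consequence, uncorrected bootstrap confidence ellipsoids are valid only when $d^2=o(n)$, while corrected ones remain valid polynomially beyond this threshold. For standard errors, the same correction is too large by a factor of $\sqrt2$.

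*Keywords:* quantile regression; multiplier bootstrap; leverage; second-order expansion; confidence ellipsoid.

## 1. Introduction

### 1.1 *The leverage correction*

Consider iid observations from the quantile regression model $y_i=\langle x_i,\beta^*\rangle+\varepsilon_i$, where $x_i\in\mathbb R^d$ and the errors have $\tau$-quantile zero (Koenker & Bassett, 1978). Put $\psi(u)=\tau-I(u\le0)$ and $\rho_\tau(u)=u\psi(u)$. The estimator $\hat\beta$ minimizes $\sum_i\rho_\tau(y_i-\langle x_i,\beta\rangle)$.

Pan & Zhou (2021) reweight this loss by $w_i=1+e_i$, with independent Rademacher variables $e_i$. They prove bootstrap consistency for linear contrasts when $d^3(\log n)^2=o(n)$. For use in practice they also modify the responses, adapting a device of Feng *et al.* (2011). We insert a strength parameter $\theta$ in their modification:

$$
\hat y_i=y_i-\frac{\theta h_i}{f_0}\,\psi(y_i-\langle x_i,\hat\beta\rangle),\qquad
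\hat\beta^\flat\in\operatorname*{argmin}_\beta\sum_{i=1}^nw_i\,\rho_\tau(\hat y_i-\langle x_i,\beta\rangle). \tag{1.1}
$$

Here $h_i=x_i^\intercal(\sum_jx_jx_j^\intercal)^{-1}x_i$ is the leverage and $f_0$ is the error density at zero. Their theorems concern $\theta=0$. Their implementation uses $\theta=1$, with $f_0$ estimated.

What does this correction correct, and is $\theta=1$ the right amount? We show that it is exactly right for the size of the pivot $\hat\beta^\flat-\hat\beta$, and that $\theta=2^{-1/2}$ is right for the bootstrap variance.

A heuristic calculation for the median of a uniform sample suggests why. An order statistic $j$ ranks from the median has mean squared distance about $(j^2+|j|)/n^2$ from it. The term $|j|$ comes from the randomness of the spacings, and it inflates the bootstrap. Moving each point inwards by $1/(2n)$ changes the numerator to $(|j|-\frac12)^2+|j|=j^2+\frac14$.

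### 1.2 *Earlier work and method*

The bootstrap variance of a sample quantile has random relative error of order $n^{-1/4}$ (Hall & Martin, 1988). Kato (2011) proves convergence of bootstrap moments of $M$-estimators in fixed dimension. In growing dimension, first-order bootstrap theory for quantile regression is given by Belloni *et al.* (2019), Pan & Zhou (2021) and, for a smoothed loss, He *et al.* (2023). Spokoiny & Zhilova (2015) validate likelihood-based joint confidence sets when $d^3/n$ is small.

For $d$ proportional to $n$, El Karoui & Purdom (2018) show that the pairs bootstrap is conservative, and Bellec & Koriyama (2024) compute correlations between subsample estimators for smooth losses and Gaussian design. To our knowledge, neither the $\sqrt{d/n}$ term below nor the effect of (1.1) has been identified for regression quantiles.

The difficulty is that the correction moves the fit by about $d/n$. This is smaller than the Bahadur–Kiefer remainder $(d/n)^{3/4}$, and restricted strong convexity gives no information at that scale. We instead use the near orthogonality of translation-invariant statistics to the score. This idea underlies Hájek's (1970) convolution theorem; here we need a version with exponential tails that survives a data-dependent shift of the responses. We also use a second-order Stein identity (see Bellec & Zhang, 2021) and a regression analogue of Duttweiler's (1973) calculation of the mean squared Bahadur remainder.

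### 1.3 *Notation*

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|u\|_M^2=u^\intercal Mu$. Let

$$
\Sigma=\mathbb E(xx^\intercal),\quad \hat\Sigma=\frac1n\sum_ix_ix_i^\intercal,\quad z=\Sigma^{-1/2}x,\quad \sigma^2=\tau(1-\tau),\quad N=\frac{nf_0^2}{\sigma^2}.
$$

Among several minimizers we take the lexicographically smallest. So that moments exist, $\hat\beta-\beta^*$ and $\hat\beta^\flat-\hat\beta$ are set to zero when they are undefined or have $\Sigma$-norm above one. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\tau$, the two conditions below and a bound on $|\theta|$.

## 2. Second-order theory of the corrected bootstrap

### 2.1 *A stochastic expansion*

**Condition 1** (Random design). The first coordinate of $x$ is one and $\Sigma$ is positive definite. For some $\upsilon_0\ge1$, all unit vectors $u$ and all $t\ge0$,

$$
\mathbb P(|\langle u,z\rangle|\ge\upsilon_0t)\le2e^{-t^2/2},\qquad \mathbb P(\|z\|^2\le d/\upsilon_0)\le\upsilon_0e^{-\sqrt d/\upsilon_0}.
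$$

The first inequality is the design condition of Pan & Zhou. The second holds in their examples. It also holds for scale mixtures of them with scale bounded away from zero and infinity, so the leverages need not be nearly equal.

**Condition 2** (Error distribution). The error is independent of $x$, its law is fixed, and $\mathbb P(\varepsilon\le0)=\tau$. Near zero it has a twice continuously differentiable density $f$ with $f_0=f(0)>0$.

Fix a matrix $0\preceq M\preceq\Sigma$ and define

$$
A=\Sigma^{-1/2}M\Sigma^{-1/2},\qquad q=\operatorname{tr}A,\qquad
\Gamma=\sqrt{\frac{2}{\pi n\sigma^2}}\;\mathbb E\big(\|z\|\,z^\intercal Az\big). \tag{2.1}
$$

Condition 1 and the bound $\|z\|\ge1$ give $\Gamma\asymp q\sqrt{d/n}$. Note that $\Gamma$ does not involve the error density.

Let $\hat\beta^{\flat\prime}$ be a second replicate, built from independent signs $e_i'$. We treat three differences together:

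| $j$ | $D_j$ | $W_{ji}$ | $a_j$ |
|---|---|---|---|
| 0 | $\hat\beta-\beta^*$ | $1$ | $0$ |
| 1 | $\hat\beta^\flat-\hat\beta$ | $e_i$ | $1-\theta$ |
| 2 | $(\hat\beta^\flat-\hat\beta^{\flat\prime})/\sqrt2$ | $(e_i-e_i')/\sqrt2$ | $2^{-1/2}-\theta$ |

Their standardized linear parts are $Y_j=(\sigma^2n)^{-1/2}\sum_iW_{ji}\psi(\varepsilon_i)z_i$.

**THEOREM 2.1** Assume Conditions 1 and 2, and let $1\le d\le n^{0.51}$. For $j=0,1,2$,

$$
N\|D_j\|_M^2=\|Y_j\|_A^2+a_j\Gamma+r_j, \tag{2.2}
$$

where

$$
|\mathbb Er_j|\lesssim d\sqrt{d/n}\;n^{-1/150},\qquad \mathbb E\max_{\theta\in\Theta}|r_j|\lesssim\sqrt d\;n^{-1/250}
$$

for any bounded deterministic set $\Theta$ of at most $n^2$ values.

### 2.2 *Standard errors*

Let $\mathbb E^*$ and $\operatorname{cov}^*$ denote expectation and covariance given the data.

**THEOREM 2.2** Under the assumptions of Theorem 2.1, with $\epsilon_n=d\sqrt{d/n}\,n^{-1/150}$,

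$$
\begin{aligned}
N\,\mathbb E\|\hat\beta-\beta^*\|_M^2&=q+O(\epsilon_n),\\
N\,\mathbb E\,\mathbb E^*\|\hat\beta^\flat-\hat\beta\|_M^2&=q+(1-\theta)\Gamma+O(\epsilon_n),\\
N\,\mathbb E\operatorname{tr}\{M\operatorname{cov}^*(\hat\beta^\flat)\}&=q+(2^{-1/2}-\theta)\Gamma+O(\epsilon_n).
\end{aligned}
$$

The remainder is $o(\Gamma)$ whenever $q\asymp d$. In fixed dimension this includes every single coefficient, obtained by taking $M$ of rank one.

**REMARK 2.1** The normal interval of Pan & Zhou uses the bootstrap standard deviation. Its square is biased upwards at $\theta=0$ and downwards at $\theta=1$. Either of two changes removes the leading bias: divide the correction by $\sqrt2$, or keep it and centre the replicates at $\hat\beta$ instead of at their mean.

### 2.3 *Confidence ellipsoids and goodness-of-fit testing*

For joint inference, $\Gamma$ competes with fluctuations of order $\sqrt q$ and so affects first-order validity. Let $J$ be a set of $q$ coordinates. Let $M$ be $\{(\Sigma^{-1})_{JJ}\}^{-1}$, padded with zeros, and define $\hat M$ in the same way from $\hat\Sigma$.

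We now allow estimated sparsity. Replace $\theta/f_0$ in (1.1) by any statistic $\hat s$ of the data, rounded to a multiple of $1/n$. Let $\hat c_\alpha$ be the conditional upper $\alpha$-quantile of $\|\hat\beta^\flat-\hat\beta\|_{\hat M}$, and put

$$
\mathcal C_\alpha=\{\beta:\|\hat\beta-\beta\|_{\hat M}\le\hat c_\alpha\}.
$$

The associated test rejects the submodel $\beta^*_J=0$ when $0\notin\mathcal C_\alpha$.

**THEOREM 2.3** Assume Conditions 1 and 2. Suppose that $d\to\infty$, $d\le n^{0.51}$, $q\asymp d$, and $(\hat sf_0-\theta)(1+d/\sqrt n)\to0$ in probability for a constant $\theta$. Then

$$
\mathbb P(\beta^*\in\mathcal C_\alpha)=\Phi\Big(\Phi^{-1}(1-\alpha)+\frac{(1-\theta)\Gamma}{\sqrt{2q}}\Big)+o(1),\qquad \frac{\Gamma}{\sqrt{2q}}\asymp\frac d{\sqrt n}.
$$

Thus for $\theta=1$ the coverage tends to $1-\alpha$ throughout this range. For every other $\theta$, including $\theta=0$, it does so if and only if $d^2=o(n)$.

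For median regression with Gaussian covariates and $q=d$, the shift inside $\Phi$ is asymptotic to $2(1-\theta)d/\sqrt{\pi n}$. When $d\asymp\sqrt n$, any consistent sparsity estimate suffices.

**REMARK 2.2** The threshold $\sqrt n$ and the constants $1$ and $2^{-1/2}$ are sharp. We do not claim that the exponent $0.51$ or the remainder rates are. Heteroscedastic errors are not covered.

## 3. Numerical illustration

We compare Theorem 2.2 with Table 4 of Pan & Zhou (2021); no new simulation is run. Their independent design has an intercept and ten standard Gaussian covariates. The errors are an equal mixture of $\mathcal N(\pm1,1)$, so $f_0=0.242$ at $\tau=1/2$.

For a slope, $\mathbb E(\|z\|z_j^2)=\mathbb E(1+\chi^2_{12})^{1/2}\approx3.54$, whence $\Gamma\approx5.65/\sqrt n$. The predicted width of the 95% normal interval is $3.92\,N^{-1/2}\{1+(2^{-1/2}-\theta)\Gamma\}^{1/2}$.

| $n$ | First order | Predicted, $\theta=0$ | Predicted, $\theta=1$ | Reported |
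|---|---|---|---|---|
| 200 | 0.573 | 0.649 | 0.538 | 0.540 |
| 500 | 0.362 | 0.393 | 0.349 | 0.346 |
| 1000 | 0.256 | 0.272 | 0.249 | 0.247 |

The agreement suggests that overcorrection contributes to the undercoverage they observe for this interval. The comparison is only illustrative. The theorem concerns mean squares with $f_0$ known, and its remainder bound is uninformative at these sample sizes.

## 4. Proofs of main results

### 4.1 *Preliminaries*

By equivariance, take $\Sigma=\mathbf I$ and $\beta^*=0$, so that $M=A$. Assume that $n$ is large. Put

$$
\kappa=d/n,\qquad L=\log n,\qquad \eta=L^{C_0}(\sqrt\kappa+\sqrt d\,\kappa)\le2L^{C_0}n^{-0.235},
$$

where $C_0$ is a large constant.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-c})$ for every $c$. We write $a\prec b$, or $a=O_\prec(b)$, if $\|a\|\le L^Cb$ w.o.p. for some constant $C$. The terms of (2.2) have polynomially bounded second moments, so exceptional events of this kind can be discarded in expectations. The operator $1-\mathbb E$ centres a summand with its parameters held fixed.

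**Changing the tails.** Keep $f$ on $[-\eta,\eta]$. Extend it so that $\phi=-f'/f$ is continuous, linear on $\pm[\eta,2\eta]$ and constant on $\pm[2\eta,\infty)$. Choose the two constants to preserve the masses of $\pm(\eta,\infty)$. Solving these two equations gives $f_0/(1-\tau)+O(\eta)$ and $-f_0/\tau+O(\eta)$.

The new density is positive, bounded and Lipschitz, uniformly in $\eta$. It satisfies

$$
|\phi'(u)|\lesssim\frac{I(|u|\le2\eta)}\eta,\qquad \mathcal I:=\mathbb E\phi^2=\mathbb E\phi'=\frac{f_0^2}{\sigma^2}+O(\eta),\qquad
\Big|\frac{\psi(u)}{f_0}-\frac{\phi(u)}{\mathcal I}\Big|\lesssim\eta+I(|u|\le2\eta). \tag{4.1}
$$

We work with this density from now on, and justify doing so after Proposition 4.1.

Let $w^0_i=1$, $w_i^1=1+e_i$ and $w_i^2=1+e_i'$. Write $\beta^k(y)$ for the fit to a response vector $y$ with weights $w^k$, and define

$$
\beta^k=\beta^k(\varepsilon),\qquad \delta^k=\beta^k(\hat y)-\beta^k,\qquad G^k(\beta)=\frac1n\sum_iw_i^kx_i\psi(\varepsilon_i-\langle x_i,\beta\rangle).
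$$

**PROPOSITION 4.1** The following hold w.o.p., uniformly in the vectors and sets involved. The powers of $L$ do not depend on $C_0$.

(a) $d/L^C\le\|x_i\|^2\le dL^C$, $\ \hat\Sigma-\mathbf I\prec\sqrt\kappa$, and $\sum_{i\in S}\langle v,x_i\rangle^2\lesssim(d+|S|L^2)\|v\|^2$. In particular,

$$
\#\{i:|\langle v,x_i\rangle|>u\}\lesssim d\|v\|^2/u^2\quad\text{for }u\ge L^2\|v\|. \tag{4.2}
$$

(b) Let $v,v'$ be unit vectors, and let $g(x)$ be $1$, $\langle v,x\rangle$, $\langle v,x\rangle\langle v',x\rangle$ or $\langle v,x\rangle\|x\|^2/d$. If $B$ is a Boolean combination of at most ten half-spaces, then

$$
\sum_i(1-\mathbb E)\,w_i^kg(x_i)I\{(x_i,\varepsilon_i)\in B\}\prec\sqrt{nd\,\mathbb P(B)}+d.
$$

In particular,

$$
\#\{i:|\varepsilon_i-\langle x_i,\beta\rangle|\le u+|\langle x_i,\beta'\rangle|\}\prec n(u+\|\beta'\|)+d. \tag{4.3}
$$

(c) For $\beta,\beta'\prec\sqrt\kappa$,

$$
G^k(\beta)-G^k(\beta')=-f_0(\beta-\beta')+O_\prec\big(\sqrt{\kappa\|\beta-\beta'\|}+\kappa\big).
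$$

(d) We have $G^k(0)\prec\sqrt\kappa$. If $\|y-\varepsilon\|_\infty\prec\kappa$, then

$$
G^k(\beta^k(y))\prec\kappa,\quad \beta^k(y)-\beta^k\prec\kappa,\quad \beta^k(y)-G^k(0)/f_0\prec\kappa^{3/4},\quad \max_i|\langle x_i,\beta^k(y)\rangle|\prec\sqrt\kappa+\sqrt d\,\kappa.
$$

Choose $C_0$ so that all these fitted values are at most $\eta/4$. Couple the original and new errors to agree on $[-\eta,\eta]$ and to have the same sign elsewhere. Near each fit, the two objective functions then differ by a constant. By convexity, their lexicographic minimizers coincide. Hence $D_j$ and $Y_j$ are w.o.p. unaffected by the change of tails.

**PROPOSITION 4.2** Let $V=n^{-1/2}\sum_i\xi_i$, where the $\xi_i$ are iid, centred and $O(1)$-sub-Gaussian, with covariance $K\succeq c\mathbf I$. Let $0\le p(x)\le\|x\|^2$ and $\Psi(v)=\mathbb E\{p(x)\rho_\tau(\langle x,v\rangle)\}$. Then

$$
\mathbb E\Psi(V)=(2\pi)^{-1/2}\,\mathbb E\{p(x)\|x\|_K\}+O(d^{3/2}n^{-1/2}),\qquad \operatorname{var}\Psi(V)\lesssim d^2.
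$$

The last two propositions separate the inflation from the correction. Define

$$
T^k=\frac1{n\mathcal I}\sum_iw_i^kx_i\phi(\varepsilon_i),\qquad R^k=\beta^k-T^k,\qquad U^k=T^k-T^0.
$$

Proposition 4.1(d), (4.1) and the vector Bernstein inequality give

$$
T^k\prec\sqrt\kappa,\qquad R^k\prec\sqrt{\kappa\eta},\qquad\delta^k\prec\kappa. \tag{4.4}
$$

**PROPOSITION 4.3** For $\theta=0$, (2.2) holds with $r_j=\xi+O_\prec(d\kappa^{1/4}\eta^{3/4})$, where $|\mathbb E\xi|\lesssim n^{-1}$ and $\mathbb E\xi^2\prec d\eta$.

**PROPOSITION 4.4** For $k=1,2$, we have $2N\langle U^k,A\delta^k\rangle=-\theta\Gamma+\zeta$ w.o.p., where

$$
|\mathbb E\zeta|\prec d\sqrt\kappa\,\eta^{1/32},\qquad \mathbb E\max_{\theta\in\Theta}|\zeta|\prec d\sqrt\kappa\,(\eta^{1/16}+d^{-1/4}).
$$

The four propositions are proved in the Appendix.

### 4.2 *Proofs of Theorems 2.1 and 2.2*

For $j=0,1,2$, let $(c_0,c_1,c_2)$ be $(1,0,0)$, $(-1,1,0)$ and $(0,1,-1)/\sqrt2$, respectively. Then w.o.p. $D_j=\sum_{k\ge0}c_k\beta^k+\sum_{k\ge1}c_k\delta^k$.

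For $j\ge1$, (4.4) shows that the correction changes $N\|D_j\|_A^2$ by

$$
2N\sum_{k,l\ge1}c_kc_l\langle U^l,A\delta^k\rangle+O_\prec(d\sqrt{\kappa\eta}).
$$

Since $c_1^2+c_2^2=1$, Proposition 4.4 shows that the diagonal terms contribute $-\theta\Gamma$, up to its stated errors. For $k\ne l$, condition on the data and $w^k$. The term is then a centred Rademacher sum, and it is $O_\prec(\sqrt{d\kappa})$ by Hoeffding's inequality.

Now add Proposition 4.3. In our range $\kappa^{1/4}\eta^{3/4}\prec\sqrt\kappa\,\eta^{1/16}$, so

$$
|\mathbb Er_j|\prec d\sqrt\kappa\,\eta^{1/32},\qquad
\mathbb E\max_\Theta|r_j|\prec\sqrt{d\eta}+d\sqrt\kappa\,(\eta^{1/16}+d^{-1/4}).
$$

Theorem 2.1 follows from $\eta\prec n^{-0.235}$, $\sqrt{d\kappa}\le n^{0.01}$ and $d^{1/4}\sqrt\kappa\le n^{-0.1}$.

Theorem 2.2 follows by taking expectations, because $\mathbb E\|Y_j\|_A^2=q$ and $\mathbb E^*\|D_2\|_M^2=\operatorname{tr}\{M\operatorname{cov}^*(\hat\beta^\flat)\}$. ∎

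### 4.3 *Proof of Theorem 2.3*

Here $A$ is a projection of rank $q$, and $\Delta=\hat M-M\prec\sqrt\kappa$. Proposition 4.1(d) gives $\sqrt ND_j=Y_j+O_\prec(\sqrt d\,\kappa^{1/4})$. Therefore

$$
ND_j^\intercal\Delta D_j=Y_j^\intercal\Delta Y_j+O_\prec(d\kappa^{3/4}).
$$

Given the design, the quadratic form on the right has mean $\operatorname{tr}(\Delta\hat\Sigma)$ and variance $O_\prec(d\kappa)$. Apply Theorem 2.1 on the grid of values of $\hat sf_0$ within distance one of $\theta$. For $j=0,1$, this gives

$$
N\|D_j\|_{\hat M}^2-\operatorname{tr}(\Delta\hat\Sigma)=\|Y_j\|_A^2+a_j\Gamma+o_{\mathbb P}(\sqrt d). \tag{4.5}
$$

The diagonal part of the quadratic form $\|Y_j\|_A^2$ is $q+O_{\mathbb P}(d/\sqrt n)$. We treat the off-diagonal parts separately.

For $j=0$, this part is a degenerate $U$-statistic with kernel $H=\psi(\varepsilon)\psi(\varepsilon')x^\intercal Ax'/\sigma^2$. Theorem 1 of Hall (1984) gives asymptotic normality if $(\mathbb E\tilde H^2+\mathbb EH^4/n)/(\mathbb EH^2)^2\to0$, where $\tilde H$ is the composition of $H$ with itself. This holds because $\mathbb EH^2=\mathbb E\tilde H^2=q$ and $\mathbb EH^4\lesssim d^2$.

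For $j=1$, given the data, this part is a Rademacher quadratic form with zero diagonal. Since $(n\sigma^2)^{-1}\sum_i\psi(\varepsilon_i)^2x_ix_i^\intercal=\mathbf I+o_{\mathbb P}(1)$, its matrix has operator norm $O_{\mathbb P}(1)$ and squared Frobenius norm $q\{1+o_{\mathbb P}(1)\}$. The ratio of these norms tends to zero, which implies conditional asymptotic normality (de Jong, 1987).

Thus $(\|Y_j\|_A^2-q)/\sqrt{2q}$ is asymptotically standard normal, unconditionally for $j=0$ and conditionally for $j=1$. Taking quantiles in (4.5) proves the theorem. ∎

## A. Proofs of Propositions 4.1–4.4

### A.1 *Proof of Proposition 4.1*

(a) For fixed $S$, the matrix with rows $(x_i)_{i\in S}$ has norm $\lesssim\sqrt d+\sqrt{|S|}+u$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2012, Theorem 5.39). Take $u^2=|S|L^2$ and apply a union bound. The same theorem bounds $\hat\Sigma-\mathbf I$. The lower bound on $\|x_i\|$ follows from $\|x_i\|\ge1$ if $d\le L^4$, and from Condition 1 otherwise.

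(b) Restrict $g$ to the set where $|\langle v,x\rangle|$, $|\langle v',x\rangle|$ and $\|x\|^2/d$ are at most $L^C$. By (a), this removes $O(d)$ observations, which contribute $O_\prec(d)$. The change in expectation is negligible.

The level sets of the restricted functions are described by boundedly many polynomial inequalities of bounded degree in $O(d)$ parameters. They therefore have VC dimension $O(d)$ (Goldberg & Jerrum, 1995). By the relative deviation inequality (Boucheron *et al.*, 2005, Theorem 5.1), the count in each level set differs from its mean by $O_\prec(\sqrt{nd\,\mathbb P(B)}+d)$. Integrate over the levels.

(c) Apply (b) to the region between the two hyperplanes, which has probability $O(\|\beta-\beta'\|)$. Then use $\mathbb EG^k(\beta)=-f_0\beta+O(\|\beta\|^2)$.

(d) The bound on $G^k(0)$ follows from (b). By (4.3) and (a), every subgradient at $\beta$ of the averaged weighted loss for $y$ equals $-G^k(\beta)+O_\prec(\kappa)$. This remains true if one observation is deleted.

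By (c), these subgradients point outwards on a sphere of radius $L^C\sqrt\kappa$. All minimizers therefore lie inside it, and (c) gives the first three claims. It also shows that $\beta^k(y)$ is within $O_\prec(\kappa)$ of the fit to $\varepsilon$ without observation $i$. That fit is independent of $x_i$, so its inner product with $x_i$ is $O_\prec(\sqrt\kappa)$. The last claim follows. ∎

### A.2 *Proof of Proposition 4.2*

For fixed $x$, the Wasserstein form of the Berry–Esseen bound gives $\mathbb E\rho_\tau(\langle x,V\rangle)=\|x\|_K/\sqrt{2\pi}+O(\|x\|/\sqrt n)$. Integrating over $x$ gives the mean.

The function $\Psi$ is convex, with subgradients $\nabla\Psi$ of norm $O(d)$. Let $\xi_i'$ be independent copies of the $\xi_i$. The one-sided Efron–Stein inequality gives

$$
\operatorname{var}\Psi(V)\le\frac1n\sum_i\mathbb E\langle\nabla\Psi(V),\xi_i-\xi_i'\rangle^2\lesssim d^2\Big(\mathbb E\Big\|\frac1n\sum_i\xi_i\xi_i^\intercal\Big\|+\|K\|\Big)\lesssim d^2.\qquad∎
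$$

### A.3 *Proof of Proposition 4.3*

With $c_k$ as in Section 4.2, put $T=\sum c_kT^k$, $R=\sum c_kR^k$ and $W=\sum c_kw^k$. Then $D_j=T+R$ and $\mathbb EW^2=1$. Call a random variable a *fluctuation* if its mean is $O(n^{-1})$ and its second moment is $O_\prec(d\eta)$.

For iid centred pairs $(\xi_i,\xi_i')$, expanding the square shows that

$$
\operatorname{var}\Big(\frac1n\Big\langle\sum_i\xi_i,A\sum_i\xi_i'\Big\rangle\Big)\le\frac{\mathbb E\|\xi\|^2\|\xi'\|^2}n+2d\,\|\operatorname{cov}\xi\|\,\|\operatorname{cov}\xi'\|. \tag{A.1}
$$

**STEP 1: the cross term is a fluctuation.** Replace each $R^k$ by its projection on the unit ball, or by zero if the design retained by $w^k$ is rank deficient. W.o.p. this changes nothing.

Condition on the design, on $w^k$, and on the retained errors modulo translations $\varepsilon_i\mapsto\varepsilon_i+\langle x_i,v\rangle$. The remaining coordinate $v$ has a density $e^{-\Lambda(v)}$ with exponential tails, where

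$$
\nabla\Lambda=\sum_{w_i^k>0}x_i\phi(\varepsilon_i)=\frac{n\mathcal IT^k}{\mathbb E(w^k)^2},\qquad \nabla^2\Lambda=\sum_{w_i^k>0}x_ix_i^\intercal\phi'(\varepsilon_i)\prec n.
$$

For a bounded Lipschitz vector field $F$, integration by parts gives

$$
\mathbb E\{\langle\nabla\Lambda,F\rangle-\operatorname{div}F\}=0,\qquad
\mathbb E\{\langle\nabla\Lambda,F\rangle-\operatorname{div}F\}^2=\mathbb E\{F^\intercal\nabla^2\Lambda F+\operatorname{tr}((\nabla F)^2)\}.
$$

Take $F=AR^k$. By equivariance, the derivative of $\beta^k-T^k$ in $v$ is

$$
H=\mathbf I-\frac1{n\mathcal I}\sum_iw_i^kx_ix_i^\intercal\phi'(\varepsilon_i).
$$

Thus $\|\nabla F\|_F\le\|H\|_F$ always, and $\nabla F=AH$ w.o.p. By (4.1), $\mathbb EH=0$ and

$$
\mathbb E\|H\|_F^2+\mathbb E\{\operatorname{tr}(AH)\}^2\lesssim d^2/(n\eta)\le d\eta.
$$

Together with (4.4), this shows that $n\langle T^k,AR^k\rangle$ is a fluctuation.

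For $l\ne k$, condition on $w^k$ and the observations it retains. Then $R^k$ is fixed, while $T^l-T^k/\mathbb E(w^k)^2$ is centred with covariance $O_\prec(1/n)$. Hence $n\langle T^l,AR^k\rangle$ is also a fluctuation, and so is $n\langle T,AR\rangle$.

**STEP 2: decoupling the remainder.** Call an observation *near* if $|\varepsilon_i|\le2\eta$. Replace each near observation, with its weights, by a fresh copy conditioned not to be near. The resulting iid sample is independent of the near indices and the near observations.

Compute $(1-\mathbb E)G^k(0)/f_0$ from this sample, centring under its own law, and call the result $\tilde\beta^k$. Bernstein's inequality gives $\tilde\beta^k-\beta^k\prec\sqrt{\kappa\eta}$. Separating the $i$th summand shows that w.o.p. $|\langle x_i,\tilde\beta^k\rangle|\le\eta$ for all $i$. The same bound holds for a fresh $x$.

Apply Proposition 4.1(c) between $\tilde\beta^k$ and $\beta^k$. This yields

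$$
R=\frac1n\sum_i(1-\mathbb E)x_iu_i+O_\prec(\kappa^{3/4}\eta^{1/4}),\qquad
u=\frac1{f_0}\sum_kc_kw^k\psi(\varepsilon-b_k)-\frac{W\phi(\varepsilon)}{\mathcal I},
$$

where $b_k=\langle x,\tilde\beta^k\rangle$. For observations that are not near, $u=W(\psi/f_0-\phi/\mathcal I)=O(\eta)$ does not depend on the $\tilde\beta^k$. Their centred contribution is $O_\prec(\eta\sqrt\kappa)$, which is absorbed in the remainder.

Given the $\tilde\beta^k$, the near part is an iid centred average, to which (A.1) applies. Using (4.4), we obtain

$$
n\|R\|_A^2=\mathbb E(x^\intercal Ax\,u^2\mid\tilde\beta^0,\tilde\beta^1,\tilde\beta^2)+\text{fluctuation}+O_\prec(d\kappa^{1/4}\eta^{3/4}). \tag{A.2}
$$

Here and below, terms of order $d\eta^2$ are absorbed in the last remainder.

**STEP 3: evaluation.** For $|b|,|b'|\le\eta$, direct integration gives

$$
\begin{aligned}
\mathbb E\psi(\varepsilon-b)\psi(\varepsilon-b')&=\sigma^2+(\tfrac12-\tau)f_0(b+b')-\tfrac12f_0|b-b'|+O(\eta^2),\\
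\mathbb E\psi(\varepsilon-b)\phi(\varepsilon)&=f(b)=f_0+f'(0)b+O(\eta^2).
\end{aligned}
$$

Put $\tilde\beta=\sum c_k\tilde\beta^k$, and note that $\mathbb Ew^kw^l=1$ for $k\ne l$. Averaging $u^2$ over the error and the weights therefore gives

$$
\frac{\sigma^2}{f_0^2}-\frac1{\mathcal I}+\frac{a_j}{f_0}|\langle x,\tilde\beta\rangle|+\ell(b_0,b_1,b_2)+O(\eta^2).
$$

Here $a_j=0,1,2^{-1/2}$ for $j=0,1,2$, and $\ell$ is linear with bounded coefficients.

The contribution of $\ell$ to (A.2) is centred with variance $O(d^2/n)$, so it is a fluctuation. Next, $\operatorname{cov}(\sqrt N\tilde\beta)=\mathbf I+O(\eta)$ and $|b|=\rho_\tau(b)+\rho_\tau(-b)$. By Proposition 4.2, the absolute-value term contributes $a_j\Gamma\sigma^2/f_0^2+O(d\eta^2)$ plus a fluctuation.

Finally, (4.1) and (A.1) show that

$$
n\|T\|_A^2-q/\mathcal I=(\sigma^2/f_0^2)(\|Y_j\|_A^2-q)+\text{fluctuation}.
$$

Adding this identity, Step 1 and (A.2) proves the proposition. ∎

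### A.4 *Proof of Proposition 4.4*

Take $k=1$, and write $w=w^1$ and $\delta=\delta^1$. Put $U(y)=(n\mathcal I)^{-1}\sum_ie_ix_i\phi(y_i)$, so that $U:=U(\varepsilon)=U^1$. Let $s_i=\theta h_i/f_0$. By Proposition 4.1(a),

$$
s_i=\theta\|x_i\|^2/(nf_0)+O_\prec(\kappa^{3/2}).
$$

Let $Z$ be an independent standard Gaussian vector, and set

$$
\nu=\eta^{3/8},\qquad t=U+\frac{\nu Z}{\sqrt{n\mathcal I}},\qquad \mu(t)=\frac\theta{nf_0}\,\mathbb E_x\{x\|x\|^2\psi(\langle x,t\rangle)\}.
$$

For $S\subseteq\{1,\dots,n\}$, define $y^S=\varepsilon-m^S$ as follows. Off $S$, $m_i^S=s_i\psi(\langle x_i,t\rangle)$. On $S$, $m_i^S$ is $s_i$ times the other of the two values $\tau$ and $\tau-1$.

**STEP 1: the corrected fit equals $\beta^1(y^{\mathcal S})$ for a small set $\mathcal S$.** Let $\mathcal S$ consist of the $i$ with

$$
w_i=2,\qquad|\varepsilon_i-\langle x_i,\beta^1+\delta\rangle|\le2|s_i|,\qquad\psi(\varepsilon_i-\langle x_i,\beta^0\rangle)\ne\psi(\langle x_i,t\rangle).
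$$

For each retained $i$, either $y_i^{\mathcal S}=\hat y_i$, or both lie strictly on the same side of the corrected fit. Hence $\beta^1(y^{\mathcal S})=\beta^1+\delta$. By (4.3), $|\mathcal S|\prec d$.

Since $\max_i|\langle x_i,t-U\rangle|\prec\nu\sqrt\kappa$, each $i\in\mathcal S$ satisfies at least one of:

1. $|\langle x_i,\delta\rangle|>\kappa\nu^{-1/3}$;
2. $|\langle x_i,\beta^1+\delta-\beta^0-U\rangle|>\nu\sqrt\kappa$;
3. $w_i=2$, $\ |\varepsilon_i-\langle x_i,\beta^1\rangle|\le2\kappa\nu^{-1/3}$ and $|\langle x_i,U\rangle|\le L^C\nu\sqrt\kappa$.

By (4.2) and (4.4), cases 1 and 2 contain $O_\prec(d\nu^{2/3})$ and $O_\prec(d\eta/\nu^2)$ indices.

The first two requirements of case 3 select $O_\prec(d\nu^{-1/3})$ indices, and they depend only on $w$ and the retained data. Condition on these. The discarded half of the sample enters $U$ as an independent sum. The Berry–Esseen theorem and the lower bound on $\|x_i\|$ show that the last requirement has conditional probability $O_\prec(\nu)$. Case 3 does not involve $\theta$, so

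$$
\mathbb E\max_\Theta|\mathcal S|\prec d\eta^{1/4}. \tag{A.3}
$$

**STEP 2: an invariant statistic.** For $\kappa\le b\le\sqrt\kappa$, let $\psi_b(u)=(2b)^{-1}\int_{-b}^b\psi(u-v)\,dv$, and define

$$
B(y)=\frac1n\sum_iw_ix_i\,\psi_b\big(y_i-\langle x_i,\beta^1(y)\rangle\big).
$$

This is unchanged when $(e_i\langle x_i,v\rangle)_i$ is added to $y$, because $e_i=1$ on the retained observations. Averaging Proposition 4.1(c) over shifts of the intercept, and using (d) and (4.3), gives $\|B(y)\|\le\varrho:=L^C\sqrt{\kappa b}$ for $y=\varepsilon$ and all $y=y^S$.

We claim that

$$
f_0\{\delta+\mu(t)\}=B(\varepsilon)-B(y^{\mathcal S})+O_\prec\big(\kappa\sqrt{\kappa/b}\big). \tag{A.4}
$$

Put $u_i=\varepsilon_i-\langle x_i,\beta^1\rangle$ and $v_i=m_i^{\mathcal S}+\langle x_i,\delta\rangle$. Then

$$
\psi_b(u_i)-\psi_b(u_i-v_i)=v_iI(|u_i|\le b)/(2b)
$$

unless $\big||u_i|-b\big|\le|v_i|$. By (4.3), there are $O_\prec(d)$ exceptions. By Proposition 4.1(a), they contribute $O_\prec(\kappa^2/b)$.

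Replacing $m_i^{\mathcal S}$ by $\theta\|x_i\|^2\psi(\langle x_i,t\rangle)/(nf_0)$ costs a further $O_\prec(\kappa^2/b+\kappa^{3/2})$. Proposition 4.1(b) then replaces the sum by its expectation, with error $O_\prec(\kappa\sqrt{\kappa/b})$. That expectation is $f_0\{\delta+\mu(t)\}+O_\prec(\kappa^{3/2})$, which proves (A.4).

**STEP 3: invariant statistics are nearly orthogonal to $U$.** Condition on the design and the weights. Let $F(y)=AB(y)/\varrho$ if $\|B(y)\|\le\varrho$, and $F(y)=0$ otherwise. By invariance, the map

$$
y\mapsto\big(y_i-\lambda e_i\langle x_i,F(y)\rangle\big)_i
$$

is a translation on each coset of the subspace $\{(e_i\langle x_i,v\rangle)_i:v\in\mathbb R^d\}$. It therefore preserves Lebesgue measure, so

$$
\mathbb E\prod_i\frac{f(\varepsilon_i-\lambda e_i\langle x_i,F(\varepsilon)\rangle)}{f(\varepsilon_i)}=1. \tag{A.5}
$$

Let $\mathcal G$ be the set of $y$ such that

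$$
\sum_i\langle x_i,v\rangle^2I(|y_i|\le2\eta+\eta|\langle x_i,v\rangle|)\le L^Cn\eta\quad\text{for all }\|v\|\le1.
$$

By (4.3) and Proposition 4.1(a), w.o.p. $\mathcal G$ contains $\varepsilon$ and every $y^S$. For $\varepsilon\in\mathcal G$ and $|\lambda|\le\eta$, (4.1) bounds the logarithm of the product in (A.5) below by $\lambda n\mathcal I\langle U,F(\varepsilon)\rangle-L^Cn\lambda^2$. Taking $\lambda=\pm\sqrt{K/n}$ gives

$$
\mathbb P\big\{\varepsilon\in\mathcal G,\ |\langle U(\varepsilon),F(\varepsilon)\rangle|>L^C\sqrt{K/n}\big\}\le2e^{-K},\qquad 0<K\le d. \tag{A.6}
$$

We now transfer this bound to $y^S$, for $|S|\le L^Cd$. The joint density of $(\varepsilon,t)$ is

$$
p(\varepsilon,t)\propto\exp\Big\{-\frac{n\mathcal I\|t-U(\varepsilon)\|^2}{2\nu^2}\Big\}\prod_if(\varepsilon_i).
$$

The differences $\phi(y_i^S)-\phi(\varepsilon_i)$ are $O_\prec(\kappa/\eta)$ and vanish outside $O_\prec(n\eta)$ indices. Hence $U(y^S)-U\prec\kappa$. Replacing $\varepsilon$ by $y^S$ therefore changes the Gaussian exponent by $O_\prec(d\sqrt\kappa/\nu)$.

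The same replacement changes $\sum_i\log f(\varepsilon_i)$ by $\sum_i\phi(\varepsilon_i)m_i^S+O_\prec(n\kappa^2)$. As $t$ and $S$ vary, $m^S$ takes at most $\exp(L^Cd)$ values. Hoeffding's inequality and a union bound show that this change is $O_\prec(d\sqrt\kappa)$. Thus w.o.p., for all such $S$,

$$
|\log p(y^S,t)-\log p(\varepsilon,t)|\le K_0:=L^Cd\eta^{5/8}. \tag{A.7}
$$

For fixed $t$ and $S$, the map $\varepsilon\mapsto y^S$ is a translation. On the event (A.7), the bound (A.6) therefore applies to $y^S$, with an extra factor $e^{K_0}$. Take $K=K_0+L^2(|S|+1)$ and sum over $S$. When $K>d$, use $U\prec\sqrt\kappa$ instead. Since $U(y^S)-U\prec\kappa\le\sqrt{K_0/n}$, we obtain

$$
|\langle U,AB(\varepsilon)\rangle|+|\langle U,AB(y^{\mathcal S})\rangle|\prec\varrho\sqrt{(|\mathcal S|+K_0+1)/n}.
$$

Combine this with (A.3) and (A.4), taking $b=\kappa\min(\eta^{-1/8},\sqrt d)$. The result is

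$$
\mathbb E\max_\Theta|\langle U,A\{\delta+\mu(t)\}\rangle|\prec\kappa^{3/2}(\eta^{1/16}+d^{-1/4}). \tag{A.8}
$$

For $d\le\eta^{-1/8}$ we need a better bound on the mean. By (A.3), $\mathcal S$ is empty except with probability $O_\prec(d\eta^{1/4})$. By (A.7), the laws of $y^\emptyset$ and $\varepsilon$ are at total variation distance $O(K_0)$. Hence

$$
|\mathbb E\langle U,A\{B(\varepsilon)-B(y^{\mathcal S})\}\rangle|\prec\varrho\sqrt\kappa\,d\eta^{1/4}.
$$

Use this in (A.4) with $b=\kappa\eta^{-1/8}$, and use (A.8) for larger $d$. In both cases,

$$
|\mathbb E\langle U,A\{\delta+\mu(t)\}\rangle|\prec\kappa^{3/2}\eta^{1/32}. \tag{A.9}
$$

**STEP 4: the drift.** Let $\Psi(v)=\mathbb E\{\|x\|^2\rho_\tau(\langle x,v\rangle)\}$ and $V_a=\sqrt{n\mathcal I}\,(t+aAU)$. By convexity,

$$
Q:=\big\langle\sqrt{n\mathcal I}\,AU,\ \mathbb E_x\{x\|x\|^2\psi(\langle x,t\rangle)\}\big\rangle
$$

lies between $\{\Psi(V_0)-\Psi(V_{-a})\}/a$ and $\{\Psi(V_a)-\Psi(V_0)\}/a$, for $0<a\le1/2$.

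The covariance of $V_a$ is $(\mathbf I+aA)^2+\nu^2\mathbf I$. By Proposition 4.2, both quotients have standard deviation $O(d/a)$ and mean

$$
Q_0+O\big\{d^{3/2}(a+\nu^2+a^{-1}n^{-1/2})\big\},\qquad Q_0=(2\pi)^{-1/2}\,\mathbb E(\|x\|x^\intercal Ax).
$$

Taking $a=d^{-1/4}/2$ and $a=n^{-1/4}$, respectively, gives

$$
\mathbb E|Q-Q_0|\lesssim d^{3/2}(d^{-1/4}+\nu^2),\qquad|\mathbb EQ-Q_0|\lesssim d^{3/2}(n^{-1/4}+\nu^2).
$$

Finally, by (4.1) and (2.1),

$$
2N\langle U,A\mu(t)\rangle=\{1+O(\eta)\}\frac{2\theta Q}{\sigma\sqrt n},\qquad\frac{2Q_0}{\sigma\sqrt n}=\Gamma.
$$

Together with (A.8) and (A.9), this proves the proposition. ∎
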